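# Uniform individual fairness without a model class: the exact trade-off between fairness and risk rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning under uniform individual fairness (UIF) restrict the model class and assume that the fair optimum and the learned score are regular. We remove these assumptions and determine what can be learned when the input merely has a bounded density. We show that the SLIDE surrogate of Kim, Ohn, Kim and Kim is, up to a factor of two in its width, the exact violation probability of a randomly rounded score. After rounding and one refitting step, the training fairness and training risk of every bounded predictor carry over to the population. For Euclidean similarity in dimension $d\ge4$, a fairness rate $a_n$ and a vanishing risk rate $b_n\gtrsim n^{-2/(d+1)}$ are jointly achievable if and only if $a_n\sqrt{b_n}\gtrsim n^{-2/(d+1)}$. The best common rate is therefore $n^{-4/(3(d+1))}$. We obtain the corresponding law for every $\ell_p$ norm. Finally, for any violation budget in $(0,1)$, no polynomial-time algorithm attains any polynomial rate unless NP = RP, already in dimension four.

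## 1. Introduction

Learned scores are used in decisions on credit, bail and admission. A fairness requirement imposed during training is useful only if it continues to hold for people outside the training data. Group fairness involves a few population averages. Individual fairness (Dwork et al., 2012) compares each person with all similar persons, so its behavior out of sample is harder to control.

This paper concerns UIF, introduced by Kim et al. (2022). It bounds by $\alpha$ the probability that a person has an $\epsilon$-neighbor whose score differs by more than $\gamma$. Kim et al. replace the indicator in this constraint by a ramp of width $\tau$, called SLIDE, and derive a fairness convergence rate and a risk convergence rate. Their fairness bound contains the complexity of the model class and an anti-concentration constant $M_{\hat f_n}$ of the learned score. Their risk bound also assumes that the fair optimum is Hölder smooth and that the constraint is Lipschitz in the supremum norm.

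Other guarantees for individual fairness are restricted in related ways. Rothblum and Yona (2018) and Yurochkin and Sun (2021) need a class of bounded complexity, and the former also enlarge the tolerance $\gamma$. Petersen et al. (2021) post-process predictions on a similarity graph. The closest minimax result we know is by Xue et al. (2026), who show that a Lipschitz constraint imposed everywhere has a nonparametric cost in linear contextual bandits. Their feasible set is convex and known in advance. Under UIF it is neither, since the learner must decide from data who may be treated unfairly.

We ask whether UIF can be learned over all predictors, with $\epsilon$ and $\gamma$ unchanged, and at what statistical and computational price. Our contributions are as follows.

- We give a procedure that makes the empirical SLIDE value of any predictor a valid population guarantee. It needs no model class, smoothness or anti-concentration (Theorem 1).
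- We determine the trade-off between the fairness and risk rates, without logarithmic gaps (Theorems 2 and 3). The width $\tau$ traces out the optimal curve, so it has a statistical role as well as a computational one.
- We prove that polynomial rates cannot be attained in polynomial time unless NP = RP (Theorem 4).

Several tools are borrowed. Random rounding is classical dithering (Roberts, 1962), and Wu et al. (2022) use a shared random threshold to preserve metric fairness. Morphological openings and closings appear in adversarial classification (Awasthi et al., 2021; Bungert et al., 2023). Jog (2020) splits unions of balls into star-shaped pieces. Our chaining bound follows the argument for convex sets (see Kur et al., 2019). Gottlieb et al. (2014) relate the removal of conflicting points to vertex cover.

## 2. Learning under uniform individual fairness: Review

### 2.1 The fairness constraint

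Let $X\in\mathcal X=[0,1]^d$ have law $P$, let $Y\in\{-1,1\}$, and let $\eta(x)=\Pr(Y=1\mid X=x)$. We assume only that $P$ belongs to $\mathcal P_K$, the set of laws with density at most $K$.

Fix a norm $\|\cdot\|$ and $\epsilon,\gamma>0$, and put $B(x)=\{v\in\mathcal X:\|v-x\|\le\epsilon\}$. Let $\mathcal F$ consist of all Lebesgue measurable $f:\mathcal X\to[-F,F]$, where $F/\gamma\ge3$ is an integer. Define

$$w_f(x)=\sup_{v\in B(x)}|f(v)-f(x)|-\gamma,\qquad V(f)=\{w_f>0\},\qquad \phi(f)=P(V(f)).$$

The UIF constraint is $\phi(f)\le\alpha$. Let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$. The empirical constraint and its SLIDE surrogate are

$$\phi_n(f)=P_n(V(f)),\qquad \phi^{\rm slide}_{n,\tau}(f)=P_n\nu_\tau(w_f),\qquad \nu_\tau(z)=\min\{1,z_+/\tau\}.$$

### 2.2 The learning problem

The conditional logistic risk is $\ell_x(t)=\log(1+e^t)-\eta(x)t$. Put

$$L(f)=P\ell_X(f(X)),\qquad L_n(f)=P_n\ell_X(f(X)),\qquad L^\star_\alpha=\inf\{L(f):f\in\mathcal F,\ \phi(f)\le\alpha\}.$$

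We first regard $\eta$ as known and arbitrary. The task is then to make a given predictor fair using unlabeled data, which isolates the cost of the constraint. Corollary 2 treats unknown $\eta$.

We call $(a_n,b_n)$ *achievable* if some estimator satisfies

$$\phi(\hat f_n)\le\alpha+O(a_n),\qquad L(\hat f_n)\le L^\star_\alpha+O(b_n)$$

with probability tending to one, uniformly over $P\in\mathcal P_K$ and $\eta$.

## 3. Rounding and refitting: A new use of SLIDE

### 3.1 Proposed procedure

Let $\gamma/\tau$ be a positive integer, and let $\mathcal F_\tau$ consist of the members of $\mathcal F$ with values in $\tau\mathbb Z$. On $\mathcal F_\tau$ we have $\phi^{\rm slide}_{n,\tau}=\phi_n$.

**Rounding.** Draw one uniform variable $U\in[0,1)$, shared by all inputs, and set $Q_Uf=\tau\lfloor f/\tau+U\rfloor\in\mathcal F_\tau$.

**Proposition 1.** *For every $f\in\mathcal F$ and $U$, $V(Q_Uf)\subset V(f)$. For every $x$,*

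$$\nu_\tau(w_f(x))\le\Pr\nolimits_U\{x\in V(Q_Uf)\}\le\nu_{\tau/2}(w_f(x)),$$

$$\mathbf E_U\,\ell_x(Q_Uf(x))\le\ell_x(f(x))+\tau^2/32.$$

**Refitting.** For $f\in\mathcal F_\tau$, write $f^+(x)=\max_{B(x)}f$ and $f^-(x)=\min_{B(x)}f$. Put $f^{+-}=(f^+)^-$ and $f^{-+}=(f^-)^+$, and define

$$I_0(x)=[f^{-+}(x),f^{+-}(x)],\qquad I_1(x)=I_0(x)\cap[f^+(x)-\gamma,\ f^-(x)+\gamma].$$

Since $v\in B(x)$ if and only if $x\in B(v)$,

$$f(x)\in I_0(x)\ \text{ for all }x,\qquad f(x)\in I_1(x)\ \text{ for }x\notin V(f).\tag{1}$$

Let $r_k(x)=\min_{I_k(x)}\ell_x$, with $\min\emptyset=\infty$. Then $G=r_1-r_0\in[0,2F]\cup\{\infty\}$ is the price of treating $x$ fairly. We exempt the points with the highest price, breaking ties by the first coordinate $x^{(1)}$:

$$E_\lambda=\{x:\lceil nG(x)\rceil+x^{(1)}>n\lambda\},\qquad\lambda\in\Lambda_n=n^{-2}\mathbb Z\cap[0,2F+3].$$

Given $\Delta>0$, let $\hat\lambda$ be the smallest $\lambda\in\Lambda_n$ with $P_n(E_\lambda)\le\phi_n(f)+3\Delta$. It exists because the largest $\lambda$ gives $E_\lambda=\{G=\infty\}\subset V(f)$.

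The *refitted predictor* $f^\sharp(x)$ minimizes $\ell_x$ over $I_0(x)$ if $x\in E_{\hat\lambda}$, and over $I_1(x)$ otherwise. In both cases it is the logit of $\eta(x)$ clipped to an interval.

### 3.2 A toy example

Some modification of $f$ is unavoidable. Let $f$ alternate between $0$ and $2\gamma$ on a fine checkerboard, and reset it to $\gamma$ at the sample points. Then $\phi_n(f)=\phi_{n,\tau}^{\rm slide}(f)=0$, while $\phi(f)=1$.

Refitting keeps only $\phi_n(f)$ and the four envelopes of $f$. However complicated $f$ is, the level sets of these envelopes are unions of $\epsilon$-balls or complements of such unions. This geometry replaces the model class.

## 4. Theoretical analysis

The rates depend on the shape of the unit ball. Write $|\cdot|$ for the Euclidean norm. A *norming functional* of a unit vector $x$ is a linear functional $\xi$ of dual norm one with $\xi(x)=1$. We say that $\|\cdot\|$ has *order* $q\in[1,2]$ if, for some $C,c>0$:

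- **(N1)** $\|x+z\|\le1+\xi(z)+C|z|^q$ for all unit vectors $x$, their norming functionals $\xi$, and all $z$.
- **(N2)** Some unit vector $e$ has a norming functional $\xi$ with $\|e+z\|\ge1+c|z|^q$ whenever $\xi(z)=0$ and $|z|\le1$.

Mahalanobis norms have order 2, the $\ell_p$ norm with $1\le p<\infty$ has order $\min(p,2)$, and $\ell_\infty$ has order 1. Here (N1) is the standard bound on the modulus of smoothness. For (N2), take a coordinate vector if $p\le2$ and the normalized diagonal if $p>2$.

Throughout, the norm has order $q$ and $d>q+1$, which always holds if $d\ge4$. Put

$$\delta_n=n^{-q/(d-1+q)}.$$

Constants may depend on $d,\|\cdot\|,\epsilon,\gamma,F,K$, and in lower bounds on $\alpha$. They do not depend on $n,\tau,P$ or $\eta$. All statements are for sufficiently large $n$.

### 4.1 Fairness convergence rate

**Theorem 1 (Generalization for all predictors).** *There is a constant $C_0$ such that, with $\Delta=C_0\delta_n/\tau$, the following holds with probability at least $1-1/(2n)$. Simultaneously for all $f\in\mathcal F_\tau$,*

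$$\phi(f^\sharp)\le\phi_n(f)+4\Delta,\qquad L(f^\sharp)\le L_n(f)+C\delta_n.$$

*On the same event, simultaneously for all $f\in\mathcal F$,*

$$\mathbf E_U\,\phi\big((Q_Uf)^\sharp\big)\le\phi^{\rm slide}_{n,\tau/2}(f)+4\Delta,\qquad \mathbf E_U\,L\big((Q_Uf)^\sharp\big)\le L_n(f)+C\delta_n+\tau^2/32.$$

In particular, $f$ may be a bounded network of any size, trained on the same sample by any algorithm.

### 4.2 Risk convergence rate and optimality

Let $\tilde f_n$ minimize $L_n$ over $\{f\in\mathcal F_\tau:\phi^{\rm slide}_{n,\tau}(f)\le\alpha+\delta_n\}$. A minimizer exists because $L_n$ takes finitely many values on $\mathcal F_\tau$. Put $\hat f_n=\tilde f_n^\sharp$. This estimator uses no randomization.

**Theorem 2 (Upper bound).** *For every $\alpha\in[0,1]$, with probability at least $1-1/n$,*

$$\phi(\hat f_n)\le\alpha+C\delta_n/\tau,\qquad L(\hat f_n)\le L^\star_\alpha+C(\tau^2+\delta_n).$$

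In the lower bounds and their corollaries, we assume that $\mathcal X$ contains a ball of radius $6\epsilon$ and that $K$ exceeds a constant depending on $d,\|\cdot\|,\epsilon,F$.

**Theorem 3 (Lower bound).** *Fix $\alpha\in[0,1)$. There are $c,C>0$ such that, for each $b\in[C\delta_n^2,c]$, some $\eta$ has the following property. For every estimator $\hat f\in\mathcal F$, possibly randomized and with knowledge of $\eta$, there is $P\in\mathcal P_K$ under which*

$$\Pr\Big\{\phi(\hat f)>\alpha+c\,\delta_n/\sqrt b\quad\text{or}\quad L(\hat f)>L^\star_\alpha+b\Big\}\ge1/32.$$

*Each derivative of $\eta$ is bounded independently of $n$ and $b$. If $\alpha=0$, the logit of $\eta$ is affine, and for some $P$ one of the two inequalities also holds in expectation.*

Taking $\tau\asymp\sqrt{b_n}$ in Theorem 2 and $b\asymp b_n$ in Theorem 3 gives our main result.

**Corollary 1 (Exact trade-off).** *Let $\alpha\in[0,1)$ and $\delta_n\lesssim b_n\to0$. Then*

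$$(a_n,b_n)\text{ is achievable}\iff a_n\sqrt{b_n}\gtrsim\delta_n.$$

*The best common rate is $\delta_n^{2/3}$, attained with $\tau\asymp\delta_n^{1/3}$.*

| Similarity norm | $\delta_n$ | Best common rate |
|---|---|---|
| Mahalanobis, or $\ell_p$ with $2\le p<\infty$ | $n^{-2/(d+1)}$ | $n^{-4/(3(d+1))}$ |
| $\ell_p$ with $1<p<2$ | $n^{-p/(d-1+p)}$ | $n^{-2p/(3(d-1+p))}$ |
| $\ell_1$ or $\ell_\infty$ | $n^{-1/d}$ | $n^{-2/(3d)}$ |

The exponent has a simple explanation. Rounding costs $\tau^2$ in risk and leaves about $1/\tau$ level sets. Each of them can be located only up to mass $\delta_n$. Theorem 3 shows that these errors can be forced to add up for every estimator.

**Corollary 2 (Unknown $\eta$).** *Replace $\eta$ in the procedure by an estimate $\hat\eta:\mathcal X\to[0,1]$ from an independent labeled sample of size $n$. Theorem 2 then holds with the same fairness bound and with $2F\,P|\hat\eta-\eta|$ added to the risk bound. Consequently:*

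1. *One estimator is both fairness-consistent and risk-consistent for every $\eta$ and every $P\in\mathcal P_K$.*
2. *For the Euclidean norm and $\alpha<1$, let $\eta$ range over a sufficiently large Hölder ball of smoothness $\zeta\ge4d/(3d-5)$. The best common rate is exactly $n^{-4/(3(d+1))}$.*

Thus for $d\ge5$, smoothness of $\eta$ beyond two derivatives does not improve the rate. In particular, the assumption of Kim et al. that the fair optimum is smooth cannot be replaced by smoothness of $\eta$.

### 4.3 Remarks on computation

Computing $\tilde f_n$ requires a combinatorial search, and no other surrogate or model class avoids this difficulty. Call a learner *efficient* if it reads its sample bitwise, runs in time polynomial in $n$, and returns a predictor that can be evaluated within $\gamma/4$ at rational points in polynomial time.

**Theorem 4 (No efficient polynomial rate).** *Let the norm be Euclidean, let $d\ge4$, and fix rational $\epsilon,\gamma$ and $\alpha\in(0,1)$. There is a fixed smooth $\eta$ with the following property. Suppose that, for some $c>0$ and all $P\in\mathcal P_K$, an efficient learner satisfies*

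$$\phi(\hat f)\le\alpha+n^{-c},\qquad L(\hat f)\le L^\star_\alpha+n^{-c}$$

*with probability at least $2/3$. Then NP = RP.*

Rothblum and Yona (2018) proved cryptographic hardness of perfect metric fairness for a specially constructed metric, and obtained efficient learners by allowing violations. In Theorem 4 the metric is Euclidean, the dimension is fixed, and the difficulty lies in allocating the violations.

## 5. Conclusion and discussion

UIF can be learned with no restriction on the predictor, and SLIDE with rounding and refitting attains the optimal trade-off. In this generality, the constraint brings a curse of dimensionality even when the unconstrained problem is already solved. Efficient learning at a polynomial rate needs further assumptions.

Our lower bounds use densities that vanish on parts of the cube. We do not determine the rate when the density is also bounded below on the whole domain, as Kim et al. assume. The ranges $b_n\ll\delta_n$ and $d\le q+1$ also remain open.

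# Appendix

## A. Notations and definitions

Put $\rho=(d-1)/q>1$. Then $n\delta_n^{1+\rho}=1$ and $\sqrt{\log n/n}=o(\delta_n)$. Let $\mathcal W$ be the class of unions of sets $B(v)$, $v\in\mathcal X$. An *$s$-bracket* of $W$ is a pair of Borel sets $W_-\subset W\subset W_+$ with ${\rm vol}(W_+\setminus W_-)\le s$. The symbols $\sigma_i,\sigma_{ik}$ denote independent uniform signs.

Let $g=\log(\eta/(1-\eta))$ and $\mu=\min_{|t|\le F}\ell_x''(t)\in(0,1/4]$. The function $\ell_x$ is 1-Lipschitz and $\ell_x''\le1/4$. If $|t|,|g(x)|\le F$, then

$$\tfrac\mu2(t-g(x))^2\le\ell_x(t)-\ell_x(g(x))\le\tfrac18(t-g(x))^2.\tag{2}$$

Besides standard symmetrization and concentration inequalities, we use the following results.

- **Bronshtein (1976).** Uniformly bounded, uniformly Lipschitz convex functions on a fixed $k$-dimensional cube have a supremum-norm $s$-net of size at most $\exp(Cs^{-k/2})$.
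- **Maurer (2016).** If the maps $H_i:\mathbb R^4\to\mathbb R$ are $A$-Lipschitz, then for any class of $\mathbb R^4$-valued functions $\theta$,
$$\mathbf E\sup_\theta\sum_i\sigma_iH_i(\theta(x_i))\le\sqrt2A\,\mathbf E\sup_\theta\sum_{i,k}\sigma_{ik}\theta_k(x_i).$$
- **Garey and Johnson (1977); Valiant (1981).** Vertex cover is NP-complete for planar graphs of maximum degree three. Such a graph can be drawn in polynomial time in an integer grid of polynomial size, with its edges as internally disjoint grid paths.

## B. Technical lemmas

**Lemma 1.** *For $0<s\le1$, the class $\mathcal W$ is covered by at most $\exp(Cs^{-\rho})$ $s$-brackets. In particular, its members are Lebesgue measurable. For $P\in\mathcal P_K$,*

$$\mathbf E\sup_{W\in\mathcal W}\Big|\frac1n\sum_i\sigma_i1_W(X_i)\Big|\le C\delta_n.$$

Write $\theta_f=(f^+,f^-,f^{+-},f^{-+})$. Let $\Theta$ be the set of $\theta\in(\tau\mathbb Z\cap[-F,F])^4$ with $\theta_4\le\theta_3$.

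**Lemma 2.** *Let $H:\mathcal X\times\Theta\to\mathbb R$ be Borel, bounded by a constant, and $A$-Lipschitz in $\theta$. With probability at least $1-n^{-4}$,*

$$\sup_{f\in\mathcal F_\tau}\big|(P_n-P)H(\cdot,\theta_f(\cdot))\big|\le C(A+1)\delta_n.$$

**Lemma 3.** *Suppose that $|g|\le F$ on the support of $P$. Let $T=T^+\cup T^-$ have diameter at most $\epsilon$, with $g=\pm2\gamma$ on $T^\pm$ and $P(T^+)=P(T^-)$. If $L(f)-L(g)<P(T)\mu\gamma^2/4$, then $T\subset V(f)$.*

## C. Proofs

### Proof of Lemma 1

Rescale so that $\epsilon=1$. The possible centers are covered by a bounded number of balls of radius $1/4$, and a union of brackets brackets the union. It therefore suffices to treat nonempty unions $W$ of unit balls with centers $\|v\|\le1/4$.

Let $\Gamma_v(y)$ be the root $t$ of $\|y-tv\|=t$. This is the gauge of the ball centered at $v$, and $\frac45\|y\|\le\Gamma_v(y)\le\frac43\|y\|$. If $\Gamma$ is the infimum of $\Gamma_v$ over the centers of $W$, then $\{\Gamma<1\}\subset W\subset\{\Gamma\le1\}$.

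Suppose $\Gamma_v(y)=1$, and let $\xi$ be a norming functional of $y-v$. Then $\xi(y)\ge3/4$. Put $\xi'=\xi/\xi(y)$ and $t=1+\xi'(z)$. Since $\xi(z-\xi'(z)v)=\xi'(z)$, condition (N1) gives

$$\|y+z-tv\|\le t+C|z|^q.$$

The map $t\mapsto\|y+z-tv\|-t$ has slope at most $-3/4$. Hence $\Gamma_v(y+z)\le1+\xi'(z)+C|z|^q$. By homogeneity, for every $y$ on the boundary of $[-1,1]^d$,

$$\Gamma_v(y+z)\le\Gamma_v(y)+\xi'_{v,y}(z)+C_1|z|^q,\tag{3}$$

with $C_1\ge1$ and uniformly bounded linear functionals $\xi'_{v,y}$.

Fix a facet of this cube and put $A=C_1s^{1-2/q}\ge1$. For $y'$ in the facet, define

$$\Gamma^s(y')=\inf_{v,y}\big\{\Gamma_v(y)+\xi'_{v,y}(y'-y)+A|y'-y|^2\big\},$$

where $v$ ranges over the centers of $W$ and $y$ over the facet. From (3) and $|z|^q\le s+s^{1-2/q}|z|^2$, we get $\Gamma-C_1s\le\Gamma^s\le\Gamma$.

The function $|y'|^2-\Gamma^s(y')/A$ is a supremum of affine functions with uniformly bounded coefficients. Bronshtein's theorem approximates it within $s/A$ from a list whose logarithmic size is at most

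$$C(A/s)^{(d-1)/2}\le Cs^{-\rho}.$$

Doing this on all $2d$ facets determines $\Gamma$, and hence the radial function $1/\Gamma$, within $Cs$ for small $s$. This gives brackets of volume $Cs$. Rescaling $s$ proves the first claim.

For the second claim, let $s_k=2^{-k}$ and choose $k_0$ with $s_{k_0}\asymp\delta_n$. Let $W_k$ be the lower set of an $s_k$-bracket of $W$, with $W_{-1}=\emptyset$. Then

$$1_W=\sum_{k=0}^{k_0}(1_{W_k}-1_{W_{k-1}})+1_{W\setminus W_{k_0}}.$$

The $k$th increment ranges over at most $\exp(Cs_k^{-\rho})$ functions, each bounded by one and with second moment at most $Cs_k$. By Bernstein's maximal inequality, it contributes at most

$$C\Big(\sqrt{s_k^{1-\rho}/n}+s_k^{-\rho}/n\Big).$$

Since $\rho>1$, these terms sum to at most $C\delta_n$. The remainder contributes at most the expected maximum of $P_n(W_+\setminus W_-)$ over the finest brackets. The same inequality bounds this by $C\delta_n$. ∎

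### Proof of Lemma 2

Extend $H(x,\cdot)$ to $\mathbb R^4$ with the same bound and Lipschitz constant. The upper level sets of $f^+$ and $f^{-+}$ belong to $\mathcal W$, as do the lower level sets of $f^-$ and $f^{+-}$. We bound the larger supremum over all quadruples of grid-valued functions with these properties. This supremum is unchanged if only finite unions of balls are allowed, so it is measurable after completion.

Each coordinate has the form $\pm(-F+\int_{-F}^F1_{W_t}\,dt)$ with $W_t\in\mathcal W$. By Lemma 1, each coordinate class has expected Rademacher complexity at most $C\delta_n$. Symmetrization and Maurer's inequality bound the expected one-sided suprema, for $H$ and for $-H$, by $CA\delta_n$. McDiarmid's inequality adds at most $C\sqrt{\log n/n}$ with the stated probability. ∎

### Proof of Lemma 3

Suppose $x\in T\setminus V(f)$. If $f(x)\ge0$, then $f\ge-\gamma$ on $T^-$. Otherwise $f\le\gamma$ on $T^+$. In both cases $|f-g|\ge\gamma$ on a set of mass $P(T)/2$. By (2), this contradicts the hypothesis. ∎

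### Proof of Theorem 1

Put $\Psi_\lambda=\min(r_1,r_0+\lambda)$. Both $1_{E_\lambda}(x)$ and $\Psi_\lambda(x)$ are functions of $(x,\theta_f(x))$. Distinct points of $\Theta$ are at distance at least $\tau$, so $1_{E_\lambda}$ is $1/\tau$-Lipschitz in $\theta$.

The minimum of $\ell_x$ over a nonempty interval is 1-Lipschitz in the endpoints. Thus $\Psi_\lambda$ changes by at most $|\theta-\theta'|$ when both intervals $I_1$ are nonempty. In every case $r_0\le\Psi_\lambda\le r_0+\lambda$. Hence $\Psi_\lambda$ is $(1+\lambda/\tau)$-Lipschitz.

Apply Lemma 2 and a union bound over the $O(n^2)$ values of $\lambda$. For a large enough $C_0\ge K\gamma$, with probability at least $1-1/(2n)$, all $f\in\mathcal F_\tau$ and $\lambda\in\Lambda_n$ satisfy

$$|(P_n-P)(E_\lambda)|\le\Delta,\qquad|(P_n-P)\Psi_\lambda|\le C_0\delta_n+\lambda\Delta.\tag{4}$$

*Fairness.* For $v\in B(x)$,

$$f^-(x)\le f^{-+}(v)\le f^\sharp(v)\le f^{+-}(v)\le f^+(x).$$

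If $x\notin E_{\hat\lambda}$, then $f^\sharp(x)\in I_1(x)$, so $|f^\sharp(v)-f^\sharp(x)|\le\gamma$. Therefore $V(f^\sharp)\subset E_{\hat\lambda}$, and (4) gives $\phi(f^\sharp)\le\phi_n(f)+4\Delta$.

*Risk.* We have $G>\lambda-2/n$ on $E_\lambda$, and $G\le\lambda$ off it. Together with (1), this gives

$$\ell_x(f^\sharp(x))+\hat\lambda1_{E_{\hat\lambda}}(x)-2/n\ \le\ \Psi_{\hat\lambda}(x)\ \le\ \ell_x(f(x))+\hat\lambda1_{V(f)}(x).$$

Integrate the first inequality under $P$ and the second under $P_n$. By (4),

$$L(f^\sharp)\le L_n(f)+C_0\delta_n+2/n+\hat\lambda\big\{\phi_n(f)+\Delta-P(E_{\hat\lambda})\big\}.$$

The last term vanishes if $\hat\lambda=0$. Otherwise put $\lambda'=\hat\lambda-n^{-2}$. Minimality of $\hat\lambda$ and (4) give $P(E_{\lambda'})>\phi_n(f)+2\Delta$. On $E_{\lambda'}\setminus E_{\hat\lambda}$, the coordinate $x^{(1)}$ lies, modulo one, in an interval of length $1/n$. This set has mass at most $K/n\le\Delta$, so the last term is nonpositive.

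For $f\in\mathcal F$, apply these bounds to $Q_Uf$, average over $U$, and use Proposition 1. ∎

### Proof of Theorem 2

Choose $f_0$ with $\phi(f_0)\le\alpha$ and $L(f_0)\le L^\star_\alpha+\delta_n$. By Proposition 1, for some fixed $U$ the function $f_1=Q_Uf_0$ satisfies $\phi(f_1)\le\alpha$ and $L(f_1)\le L(f_0)+\tau^2/32$.

By Hoeffding's inequality, with probability at least $1-1/(2n)$ we have $\phi_n(f_1)\le\alpha+\delta_n$ and $L_n(f_1)\le L(f_1)+\delta_n$. Then $f_1$ is feasible, so $L_n(\tilde f_n)\le L^\star_\alpha+2\delta_n+\tau^2/32$. Apply Theorem 1 to $\tilde f_n$. ∎

### Proof of Theorem 3

We use a logit that is slightly too steep to be fair. A predictor that knows the support of $P$ can place all its violations in the gaps of the support. An estimator cannot find these gaps.

**Step 1: the distributions.** Translate and rescale so that $\epsilon=1$ and the domain contains the ball of radius 6 about the origin. With $e,\xi$ from (N2), write $x=te+z$, where $t=\xi(x)$ and $z\in\ker\xi$. Note that $|t-t'|\le\|x-x'\|$. We measure volume by $dt\,dz$, which changes densities only by a constant factor.

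Put $\delta=\delta_n$ and $\kappa=\sqrt\mu/128$. Choose $h=1/m$, with $m$ an integer, so that

$$b<\beta:=(1-\alpha)\gamma^2\kappa^2h^2\le4b.$$

The assumed range of $b$ ensures $\delta/\kappa\le h\le\kappa$. Let $J=\lfloor\kappa/h\rfloor$.

Fix a cube in $\ker\xi$ that has Euclidean diameter at most one and lies in the unit ball. Inside it choose closed cubes $S_1,\dots,S_M$ of side $\delta^{1/q}$, at mutual Euclidean distance at least $C_2\delta^{1/q}$. Their total volume $s_0=M\delta^\rho\le1$ can be kept bounded away from zero. For $\ell\in[2-2\delta,2]$ and $z,z'$ in different cubes, (N2) gives

$$\|\ell e+z'-z\|\ge \ell+c\,\ell^{1-q}C_2^q\delta>2,\tag{5}$$

once the constant $C_2$ is large enough.

For $1\le j\le J$ and $1\le k\le M$, define four sets by $z\in S_k$ and the following ranges of $t$.

| Set | Range of $t$ |
|---|---|
| anchor $A^-_{jk}$ | $-2+jh+[\kappa h,2\kappa h]$ |
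| cell $Z^-_{jk}$ | $-1+jh+[0,\delta]$ |
| cell $Z^+_{jk}$ | $1+jh-[0,\delta]$ |
| anchor $A^+_{jk}$ | $2+jh-[\kappa h,2\kappa h]$ |

Each cell has volume $\delta^{1+\rho}=1/n$. For $\omega\in\{-,+\}^{JM}$, call $Z_{jk}^{\omega_{jk}}$ *active*. Let $P^0_\omega$ have density one on the active cells. Their total mass is

$$\pi=J\delta s_0\le\kappa^2,\qquad\pi\asymp\delta/\sqrt b.$$

Spread the remaining mass uniformly over the anchors, whose total volume is at least $\kappa^2s_0$.

Let $T^\pm$ be fixed congruent cubes within distance $1/8$ of $(5\pm\frac14)e$, with union $T$. Define $P_\omega=(1-\alpha)P^0_\omega+\alpha\,{\rm Unif}(T)$. These laws have uniformly bounded densities. Take the logit

$$g(x)=\gamma\{t+h(t-2)/4\}.$$

If $\alpha>0$, modify $g$ on $t>3$ by fixed smooth cutoffs so that $g=\pm2\gamma$ on $T^\pm$. Then $|g|\le3\gamma$ on the support, and substitution gives

$$|g/\gamma-(-2+(j-1)h)|\le3\kappa h\ \text{ on }A^-_{jk},\qquad|g/\gamma-(2+jh)|\le3\kappa h\ \text{ on }A^+_{jk}.\tag{6}$$

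**Step 2: a good fair predictor exists.** Put $[y]=\lfloor y+1/2\rfloor$. Define $N(x)=[t/h]-1$ for $t<-1/2$, and $N(x)=[t/h]$ for $t>1/2$. For $|t|\le1/2$, let $N(x)$ be the largest $j$ such that $x$ is within distance one of an active $Z^+_{jk}$, or zero if there is none. Let $f_\omega=\gamma hN$, clipped to $[-F,F]$. If $\alpha>0$, reset $f_\omega=g$ on $T$.

We claim that $|N(x)-N(v)|\le m$ whenever $x$ lies in the support of $P^0_\omega$ and $v\in B(x)$. Such a $v$ is not in $T$. If $v$ lies in the same outer region as $x$, the claim follows from $|t(x)-t(v)|\le mh$. Otherwise $x$ lies in a cell and $|t(v)|\le1/2$.

- If $x\in Z^+_{jk}$, then $N(x)=m+j$ and $j\le N(v)\le J\le m$, as required.
- If $x\in Z^-_{jk}$, then $N(x)=j-1-m$, and it suffices to show $N(v)\le j-1$. If this fails, an active $Z^+_{j'k'}$ with $j'\ge j$ lies within distance two of $x$. For $j'>j$, the difference in $t$ is at least $2+h-2\delta>2$. For $j'=j$ we have $k'\ne k$, since only one cell of each pair is active, and (5) applies. Both cases are impossible.

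Hence $\phi(f_\omega)\le\alpha$ under $P_\omega$. By (6), $|f_\omega-g|\le3\gamma\kappa h$ on the anchors. On the cells, $|hN-t|\le3h/2$ and $|g/\gamma-t|\le h$, so $|f_\omega-g|\le3\gamma h$. By (2),

$$L^\star_\alpha-L(g)\le\tfrac98(1-\alpha)\gamma^2h^2(\kappa^2+\pi)\le3\beta.\tag{7}$$

**Step 3: protecting both cells is costly.** Fix any $f\in\mathcal F$. For $z\in S_k$, call $(j,z)$ *protected* if the line $z+\mathbb Re$ meets both $Z^-_{jk}\setminus V(f)$ and $Z^+_{jk}\setminus V(f)$ in positive length. Let $R_{jk}$ be the fraction of $z\in S_k$ for which $(j,z)$ is protected. Let $v^\pm_{jk}$ be the fraction of the volume of $Z^\pm_{jk}$ that lies in $V(f)$. These numbers depend only on $f$, and

$$v^-_{jk}+v^+_{jk}\ge1-R_{jk}.\tag{8}$$

On a protected line, choose $x^\pm\in Z^\pm_{jk}\setminus V(f)$. The ball $B(x^\pm)$ contains the point $jhe+z$. Because $\delta\le\kappa h$, it also contains every point $y^\pm$ of $A^\pm_{jk}$ on that line. Hence $f(y^+)-f(y^-)\le4\gamma$. On the other hand, (6) gives $g(y^+)-g(y^-)\ge\gamma(4+h/2)$. It follows that $|f-g|\ge\gamma h/4$ on the whole of one of the two anchor segments.

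Let $\bar R$ and $\bar v$ be the averages of $R_{jk}$ and $v_{jk}^{\omega_{jk}}$ over $(j,k)$. The anchors have $P^0_\omega$-mass at least $1/2$, so (2) gives

$$L(f)-L(g)\ge(1-\alpha)\mu\gamma^2h^2\bar R/128=128\beta\bar R.$$

Using (7), we obtain

$$L(f)-L^\star_\alpha\ge\beta(128\bar R-3),\qquad\phi(f)\ge(1-\alpha)\pi\bar v+P_\omega(V(f)\cap T).\tag{9}$$

**Step 4: the estimator cannot identify the active cells.** Draw $\omega$ uniformly and apply Step 3 to $\hat f$. Let $D_{jk}$ be the event that no observation falls in $Z^-_{jk}\cup Z^+_{jk}$. Its probability is at least $(1-1/n)^n\ge1/4$. On $D_{jk}$ the likelihood does not depend on $\omega_{jk}$, so the posterior of $\omega_{jk}$ is uniform. By (8),

$$\mathbf E\big(v_{jk}^{\omega_{jk}}+R_{jk}\big)\ge\mathbf E\Big[1_{D_{jk}}\Big(\frac{1-R_{jk}}2+R_{jk}\Big)\Big]\ge\frac18.$$

Since $0\le\bar v+\bar R\le2$, we have $\bar v+\bar R\ge1/16$ with probability at least $1/32$.

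On this event, suppose that $L(\hat f)\le L^\star_\alpha+b$. Since $b<\beta$, (9) gives $\bar R<1/32$, so $\bar v>1/32$. Also $L(\hat f)-L(g)\le13b$ by (7). If $\alpha>0$ and $b$ is small enough, Lemma 3 gives $T\subset V(\hat f)$. For every $\alpha$, (9) now yields

$$\phi(\hat f)>\alpha+(1-\alpha)\pi/32\ge\alpha+c\delta/\sqrt b.$$

The probability bound holds on average over $\omega$, and hence for some $\omega$.

Finally, let $\alpha=0$. Either $\mathbf E\bar R\ge1/16$ or $\mathbf E\bar v\ge1/16$, and taking expectations in (9) proves the last assertion. ∎

### Proof of Theorem 4

**Step 1: the graph.** We use the subdivision argument of Clark et al. (1990). Take a grid drawing of a planar graph of maximum degree three, magnify it by ten, and subdivide every edge at its integer points. On one straight stretch of each edge, at distance at least two from bends and endpoints, replace five unit steps by four steps of length $5/4$.

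Each edge has gained an even number of vertices, and each added pair raises the vertex cover number by exactly one. It is therefore NP-hard to decide whether the resulting graph has a cover of size at most $k$. Its vertices $y_1,\dots,y_N\in\mathbb R^2$ are at distance at most $5/4$ if adjacent, and at least $\sqrt2$ otherwise. We may assume $k\le N$. A proper coloring $\chi$ gives the original vertices color 1 and alternates colors 2 and 3 along each edge.

**Step 2: the distribution.** Normalize the domain as in the previous proof. Fix an equilateral triangle of side two, centered at the origin, in the first two coordinates. Fix cubes $T^\pm$ as in Lemma 3 within distance $1/2$ of $4e_1$, and a spare cube within distance $1/2$ of $-4e_1$. Choose a smooth logit $g$ that equals $3\gamma(j-2)$ near the $j$th vertex of the triangle, $\pm2\gamma$ on $T^\pm$, and zero on the spare cube.

Choose a small rational $r$, with $1/r$ polynomial in $N$. Choose rational points $u_1,u_2,u_3\in\mathbb R^2$ near the vertices of the triangle, with squared mutual distances within $r^2/100$ of $4-7r^2/4$. Put

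$$x_i=(u_{\chi(i)},\ ry_i,\ 0,\dots,0)\in\mathbb R^d.$$

Since $25/16<7/4<2$, vertices of different colors satisfy

$$|x_i-x_j|\le2-r^2/25\ \text{ if adjacent},\qquad|x_i-x_j|\ge2+r^2/25\ \text{ otherwise}.$$

Let $T_i$ be the cube of side $r^2/(50d)$ centered at $x_i$, and let $p$ be its volume. For adjacent $i,j$, the midpoint $m_{ij}=(x_i+x_j)/2$ is within distance one of every point of $T_i\cup T_j$. Nonadjacent cubes of different colors are more than two apart. For small $r$, the logit $g$ is constant on each $T_i$, and $Np\le\min(\alpha/2,1-\alpha)$.

Give each $T_i$ mass $p$, give $T=T^+\cup T^-$ mass $\alpha-kp$, and put the remaining mass on the spare cube, uniformly in each case. This law belongs to $\mathcal P_K$ and can be sampled bitwise in polynomial time, up to negligible error.

Suppose that a cover of size at most $k$ exists. Set $f=g$ on the support, $f=g(x_i)$ on the unit neighborhood of each $T_i$ outside the cover, and $f=0$ elsewhere. These assignments are consistent, because the vertices outside the cover are pairwise nonadjacent. Violations on the support occur only on $T$ and on the cubes of the cover. Thus $\phi(f)\le\alpha$ and $L^\star_\alpha=L(g)$.

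**Step 3: decoding.** Run the learner with $n$ polynomial in $N$ and large enough that

$$n^{-c}\big(1+32/(\mu\gamma^2)\big)<p,\qquad n^{-c}<\alpha\mu\gamma^2/8.$$

Evaluate each $\hat f(m_{ij})$ once, within $\gamma/4$. Let $I$ be the set of $i$ for which the computed values at all incident midpoints differ from $g(x_i)$ by less than $3\gamma/2$. The values of $g$ at adjacent vertices differ by at least $3\gamma$, so the complement of $I$ is always a vertex cover. Accept if its size is at most $k$. We then never accept a negative instance.

Suppose that the instance is positive and the learner succeeds. Call $i$ *good* if $T_i$ contains a point $x\notin V(\hat f)$ with $|\hat f(x)-g(x)|<\gamma/4$. In that case $|\hat f(m_{ij})-g(x_i)|<5\gamma/4$ for all neighbors $j$, so $i\in I$.

Lemma 3 gives $T\subset V(\hat f)$. By (2), the cubes that are not good have total mass at most

$$P(V(\hat f)\setminus T)+P\{|\hat f-g|\ge\gamma/4\}\le kp+n^{-c}+\frac{32\,n^{-c}}{\mu\gamma^2}<(k+1)p.$$

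There are at most $k$ such cubes, so we accept. Hence NP = RP. ∎

### Proof of Proposition 1

The map $Q_U$ is nondecreasing and $Q_U(t+\gamma)=Q_U(t)+\gamma$. This gives the inclusion.

For all $s$ and $t$, we have $\Pr_U\{Q_U(t+s)>Q_U(t)\}=\nu_\tau(s)$. An upward violation at $x$ is the union, over $v\in B(x)$, of the nested events $Q_U(f(v))>Q_U(f(x)+\gamma)$. Its probability is therefore $\nu_\tau(\sup_{B(x)}f-f(x)-\gamma)$. Downward violations are symmetric. The larger of the two probabilities is $\nu_\tau(w_f(x))$, and their union has probability at most $\min\{1,2\nu_\tau(w_f(x))\}=\nu_{\tau/2}(w_f(x))$.

Finally, $Q_U(t)$ has mean $t$ and variance at most $\tau^2/4$. Since $\ell_x''\le1/4$, Taylor's theorem gives the risk bound. ∎

### Proof of Corollary 2

Replacing $\eta$ by $\hat\eta$ leaves $\phi$ unchanged and changes each $L(f)$ by at most $F\,P|\hat\eta-\eta|$. Apply Theorem 2 conditionally on $\hat\eta$.

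For part 1, take $\tau\asymp\delta_n^{1/3}$ and a nearest-neighbor estimate, which is $L^1$-consistent for every distribution (Stone, 1977).

For part 2, least squares over a supremum-norm net of the Hölder ball has the standard $L^2(P)$ error $O(n^{-\zeta/(2\zeta+d)})$ with probability tending to one. This is $O(\delta_n^{2/3})$ exactly when $\zeta\ge4d/(3d-5)$. The lower bound follows from Theorem 3, because an estimator that knows $\eta$ can simulate the labels. ∎
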